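# A Short Proof of the Negative Imaginary State Feedback Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a minimal, square, strictly proper linear system whose input and output matrices have full rank and which has no zero at the origin. Shi, Petersen and Vladimirov showed that state feedback can make it minimal and negative imaginary (NI) exactly when, after an output transformation, it has relative degree at most two and is weakly minimum phase. We give a short proof of this theorem. Both sides of the equivalence are shown to express the Lyapunov stability of one matrix, which is read off from the plant after a single change of state. The feedback is obtained by writing down the inverse of the closed-loop state matrix, and a controllability Gramian ensures minimality. Observability of the plant is not used. A numerical example illustrates the construction.

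## I. INTRODUCTION

Negative imaginary (NI) systems [1], [2] model, among other things, flexible structures with colocated force inputs and position outputs. Their robust stability properties make it useful to know which plants can be made NI by state feedback. For positive real and passive systems, the corresponding answer involves relative degree one and the weakly minimum phase property [3], [4].

Shi, Petersen and Vladimirov answered the NI question for plants of uniform relative degree one or two in [5], and removed the relative degree assumption in [6, Theorem 1]. Their necessity proof uses the theory of leading incomplete relative degrees. Their sufficiency proof passes to a four-block normal form, selects eight gain blocks, perturbs the gains to obtain observability, and checks the NI lemma using Schur complements.

The same authors later gave a short storage function argument for a class of nonlinear systems [7, Theorem 1]. That argument starts from the normal form and does not require a minimal closed loop. It therefore leaves out two parts of the linear theorem: the necessity of the relative degree condition, and closed-loop observability.

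In this paper, we prove the whole of [6, Theorem 1] by another route. When a square plant has no zero at the origin, eliminating the input leaves an equation of the form

$$\xi=M\dot\xi+H\dot y,$$

where $y$ is the output and $(\xi,y)$ is the state. The relative degree condition says that $M$ has no nontrivial Jordan block at zero. The weakly minimum phase condition says that the nonsingular part of $M$ is Lyapunov stable. Together, they say that $M$ is Lyapunov stable. Necessity then takes two matrix multiplications, and sufficiency takes one $2\times2$ block matrix. The feedback construction does not distinguish between outputs of relative degree one and two. We use no incomplete relative degrees, reduction to normal form, perturbation argument or Schur complement, and the only result needed from NI theory is the NI lemma [8].

Several ingredients have earlier sources. The pencil $sM-I$ is the zero pencil of Kouvaritakis and MacFarlane [9] in a particular basis. The NI lemma was applied to state feedback design in [2], and removing a gain with an annihilator of the input matrix is standard [10]. Cancelling cross terms by a skew-symmetric coupling is the usual passivation device [3], [4], and our storage function is related to that of [7]. The splitting into skew-symmetric and Hurwitz blocks is also used in [5], [6]. Our choice of Gramian is familiar from all-pass realizations [11]. The contribution here is the reduction of the theorem to the matrix $M$, and the proof that results.

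Section II collects the standard facts that we use. Section III proves the theorem and gives the feedback gains. Section IV revisits the example in [6], and Section V concludes the paper.

**Notation:** $A^T$ and $A^*$ are the transpose and conjugate transpose of $A$, and $\ker A$ and $\operatorname{im}A$ are its kernel and image. Inequalities between symmetric matrices are in the sense of definiteness. Matrices are real, while eigenvalues and eigenvectors may be complex. Blocks of dimension zero are allowed, and conditions on them hold vacuously. Comments on [6] refer to its arXiv version of September 2021.

## II. PRELIMINARIES

**Definition 1** (NI Systems) [8]. A square, proper, real-rational matrix $R(s)$ is NI if:

1. it has no pole at $s=0$ or in $\Re[s]>0$;
2. $j[R(j\omega)-R(j\omega)^*]\ge0$ whenever $\omega>0$ and $j\omega$ is not a pole;
3. each pole $j\omega_0$ with $\omega_0>0$ is simple, and $\lim_{s\to j\omega_0}(s-j\omega_0)jR(s)$ is Hermitian positive semidefinite.

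**Lemma 1** (NI Lemma) [8]. Let $(A,B,C)$ be a minimal realization of a square, strictly proper $R(s)$. Then $R(s)$ is NI if and only if $\det A\ne0$ and some $Y=Y^T>0$ satisfies

$$AY+YA^T\le0,\qquad B+AYC^T=0.\tag{1}$$

**Definition 2** (Lyapunov Stability). A square matrix is Lyapunov stable if its eigenvalues have nonpositive real parts and those on the imaginary axis, including zero, are semisimple.

**Lemma 2** (Standard Facts) [12], [13].

1. $(A,B)$ is controllable if and only if $\ker B^T$ contains no eigenvector of $A^T$. Dually, $(A,C)$ is observable if and only if $\ker C$ contains no eigenvector of $A$.
2. If $AW+WA^T\le0$ for some $W=W^T>0$, then $A$ is Lyapunov stable.
3. If $A$ is Hurwitz and $(A,B)$ is controllable, then the Gramian $W=\int_0^\infty e^{At}BB^Te^{A^Tt}\,dt$ is positive definite and satisfies $AW+WA^T=-BB^T$.

## III. STATE FEEDBACK EQUIVALENCE TO AN NI SYSTEM

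The plant is

$$\dot x=\mathcal Ax+\mathcal Bu,\qquad y=\mathcal Cx,\tag{2}$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R^p$. Throughout, $\operatorname{rank}\mathcal B=\operatorname{rank}\mathcal C=p$, and the plant has no zero at the origin; that is,

$$\det\begin{bmatrix}\mathcal A&\mathcal B\\ \mathcal C&0\end{bmatrix}\ne0.\tag{3}$$

We first recall the notions in which the theorem is stated.

**Definition 3** [6]. The system (2) is state feedback equivalent to an NI system if, for some control law $u=K_xx+K_vv$ with $v\in\mathbb R^p$, the closed loop $(A,B,\mathcal C)$ is minimal and NI, where $A=\mathcal A+\mathcal BK_x$ and $B=\mathcal BK_v$.

**Definition 4** (see [6], [14]). Let $T_y\in\mathbb R^{p\times p}$ be nonsingular. The system $(\mathcal A,\mathcal B,T_y\mathcal C)$ has relative degree at most two if it has a relative degree vector with entries in $\{1,2\}$. Explicitly, this means that after reordering the outputs,

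$$T_y\mathcal C=\begin{bmatrix}C_1\\C_2\end{bmatrix},\qquad C_2\mathcal B=0,\tag{4}$$

and the matrix

$$D=\begin{bmatrix}C_1\mathcal B\\C_2\mathcal A\mathcal B\end{bmatrix}\tag{5}$$

is nonsingular.

For such a system, trajectories with zero output lie in the subspace

$$\mathcal Z=\{x:\ \mathcal Cx=0,\ C_2\mathcal Ax=0\}.\tag{6}$$

Since $D$ is nonsingular, each $x\in\mathcal Z$ has exactly one input $u$ for which $\mathcal Ax+\mathcal Bu\in\mathcal Z$. Setting $Fx=\mathcal Ax+\mathcal Bu$ defines a linear map $F:\mathcal Z\to\mathcal Z$. The *zero dynamics* are $\dot x=Fx$.

**Definition 5** (Weakly Minimum Phase) [3], [4], [6]. A system of relative degree at most two is weakly minimum phase if $F$ is Lyapunov stable.

In [6], the zero dynamics are written as $\dot z=A_{00}z$ using state coordinates $(z,C_1x,C_2x,C_2\mathcal Ax)$. There, $z$ is a coordinate on $\mathcal Z$ and $A_{00}$ is the matrix of $F$, so the definitions agree.

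We now introduce the coordinates used in the proof. Choose $N\in\mathbb R^{(n-p)\times n}$ with $\ker N=\operatorname{im}\mathcal B$, so that $N$ has full row rank. If $N\mathcal Ax=0$ and $\mathcal Cx=0$, then $\mathcal Ax+\mathcal Bu=0$ for some $u$, and (3) gives $x=0$. Hence

$$\xi=N\mathcal Ax,\qquad y=\mathcal Cx$$

are state coordinates. Definitions 3–5 do not depend on the state basis, so we work in these coordinates and keep the same symbols for the transformed matrices. Then

$$N\mathcal A=\begin{bmatrix}I&0\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}0&I\end{bmatrix},\qquad N=\begin{bmatrix}M&H\end{bmatrix},\tag{7}$$

where the last equation defines $M\in\mathbb R^{(n-p)\times(n-p)}$ and $H\in\mathbb R^{(n-p)\times p}$. Because $\ker N=\operatorname{im}\mathcal B$, a pair $(A,B)$ has the form $(\mathcal A+\mathcal BK_x,\mathcal BK_v)$ if and only if

$$NA=\begin{bmatrix}I&0\end{bmatrix},\qquad NB=0.\tag{8}$$

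The first lemma expresses both structural conditions in terms of $M$.

**Lemma 3.** The matrix $M$ is Lyapunov stable if and only if, for some nonsingular $T_y$, the system $(\mathcal A,\mathcal B,T_y\mathcal C)$ has relative degree at most two and is weakly minimum phase.

*Proof:* Row reduction of $\mathcal C\mathcal B$ gives a nonsingular $T_y$ for which (4) holds and $C_1\mathcal B$ has full row rank. Up to the order of the outputs, every $T_y$ giving relative degree at most two is of this kind. It is therefore enough to fix any such $T_y$ and prove the equivalence for it. Define $D$ and $\mathcal Z$ by (5) and (6).

Identify $\xi$ with the state $(\xi,0)$, so that $M$ acts on $\ker\mathcal C$. For $a,b\in\ker\mathcal C$, (7) gives $N(a-\mathcal Ab)=Ma-b$. Thus

$$Ma=b\iff a=\mathcal Ab+\mathcal Bu\ \text{ for some }u.\tag{9}$$

It follows that $\ker M=\ker\mathcal C\cap\operatorname{im}\mathcal B$. It also follows that $b\in\ker\mathcal C$ lies in $\operatorname{im}M$ exactly when $\mathcal C(\mathcal Ab+\mathcal Bu)=0$ has a solution $u$. Since $C_1\mathcal B$ has full row rank and $C_2\mathcal B=0$, this means $C_2\mathcal Ab=0$. Therefore,

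$$\operatorname{im}M=\mathcal Z,\qquad \ker M\cap\operatorname{im}M=\operatorname{im}\mathcal B\cap\mathcal Z=\mathcal B\ker D.\tag{10}$$

If $D$ is singular, the relative degree condition fails. As $\mathcal B$ is injective, (10) shows that $M$ has a nontrivial Jordan block at zero, so Lyapunov stability fails too.

If $D$ is nonsingular, the relative degree condition holds, and (10) gives $\ker\mathcal C=\ker M\oplus\mathcal Z$. By (9), $MFx=x$ for all $x\in\mathcal Z$. Hence $M=\operatorname{diag}(0,F^{-1})$ in this decomposition. Inversion preserves the sizes of Jordan blocks and the signs of the real parts of eigenvalues. So $M$ is Lyapunov stable if and only if $F$ is. ∎

The next lemma will supply closed-loop observability.

**Lemma 4.** Suppose $M$ is Lyapunov stable and $(M,H)$ is controllable. Then there exists $P=P^T>0$ such that $PM+M^TP\le0$ and $(M,H^TP)$ is observable.

*Proof:* The statement is invariant under $(M,H,P)\mapsto(SMS^{-1},SH,S^{-T}PS^{-1})$ for nonsingular $S$. By the real Jordan form, we may assume that

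$$M=\begin{bmatrix}M_a&0\\0&M_b\end{bmatrix},\qquad H=\begin{bmatrix}H_a\\H_b\end{bmatrix},$$

with $M_a$ skew-symmetric and $M_b$ Hurwitz. The pair $(M_b,H_b)$ is controllable, so its Gramian $W_b$ is positive definite. Let $W=\operatorname{diag}(I,W_b)$ and $P=W^{-1}$. Then

$$MW+WM^T=-\operatorname{diag}(0,H_bH_b^T),\tag{11}$$

which gives $PM+M^TP\le0$.

Suppose $M\xi=\mu\xi$ and $H^Tq=0$, where $q=P\xi=(q_a,q_b)$. Since $M_a$ and $M_b$ have disjoint spectra, at most one block of $\xi$, and hence of $q$, is nonzero. So $H^Tq=0$ implies $H_b^Tq_b=0$. Applying (11) to $q$ now gives $\mu Wq+WM^Tq=0$; that is, $M^Tq=-\mu q$. Controllability of $(M,H)$ forces $q=0$, and so $\xi=0$. ∎

**Lemma 5.** Suppose the system (2) is controllable. Then it is state feedback equivalent to an NI system if and only if $M$ is Lyapunov stable.

*Proof:* **Sufficiency.** We first check that $(M,H)$ is controllable. Suppose $w^TM=\mu w^T$ and $w^TH=0$ with $w\ne0$. By (7), the nonzero row $\eta^T=w^TN$ satisfies $\eta^T=\mu\eta^T\mathcal A$. Hence $\mu\ne0$ and $\eta$ is an eigenvector of $\mathcal A^T$. Since $\eta^T\mathcal B=0$, this contradicts the controllability of (2).

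Take $P$ from Lemma 4, and let

$$E=\begin{bmatrix}M&H\\-H^TP&-I\end{bmatrix},\qquad X=\begin{bmatrix}P&0\\0&I\end{bmatrix}.$$

Then

$$XE+E^TX=\begin{bmatrix}PM+M^TP&0\\0&-2I\end{bmatrix}\le-2\,\mathcal C^T\mathcal C.\tag{12}$$

An eigenvector $(\xi,0)$ of $E$ would satisfy $M\xi=\mu\xi$ and $H^TP\xi=0$, which Lemma 4 excludes. So $(E,\mathcal C)$ is observable. If $Ex=\mu x$ with $x\ne0$, then (12) gives $2\Re[\mu]\,x^*Xx\le-2\|\mathcal Cx\|^2<0$. Thus $E$ is Hurwitz, and we can define

$$A=E^{-1},\qquad B=-A\mathcal C^T,\qquad Y=X^{-1}.$$

The first block row of $E$ is $N$. Hence $NA=\begin{bmatrix}I&0\end{bmatrix}$ and $NB=0$, so by (8) the pair $(A,B)$ is produced by some gains $K_x$ and $K_v$. Since $B$ has rank $p$, the matrix $K_v$ is nonsingular, and the feedback preserves controllability. Since $A$ and $E$ have the same eigenvectors, $(A,\mathcal C)$ is observable. The closed loop is therefore minimal.

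Finally, $Y\mathcal C^T=\mathcal C^T$ gives $B+AY\mathcal C^T=0$. Multiplying (12) by $(AY)^T$ on the left and by $AY$ on the right gives

$$AY+YA^T\le-2(\mathcal CAY)^T\mathcal CAY\le0.\tag{13}$$

By Lemma 1, the closed loop is NI.

**Necessity.** Let $(A,B,\mathcal C)$ be a minimal NI closed loop, and take $Y$ from Lemma 1. By (1), (7) and (8),

$$0=N(B+AY\mathcal C^T)=\begin{bmatrix}I&0\end{bmatrix}Y\begin{bmatrix}0\\I\end{bmatrix}.$$

Hence $NAY=\begin{bmatrix}W&0\end{bmatrix}$, where $W>0$ is the upper left block of $Y$. Therefore,

$$WM^T+MW=N(AY+YA^T)N^T\le0,$$

and $M$ is Lyapunov stable by Lemma 2. ∎

We have now proved [6, Theorem 1], which is the equivalence of Statements 1 and 2 below for minimal plants.

**Theorem 1.** Let the system (2), with $\operatorname{rank}\mathcal B=\operatorname{rank}\mathcal C=p$, be controllable and have no zero at the origin. The following are equivalent:

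1. The system is state feedback equivalent to an NI system.
2. For some nonsingular $T_y$, the system with output $T_yy$ has relative degree at most two and is weakly minimum phase.
3. The matrix $M$ in (7) is Lyapunov stable.

*Proof:* Lemma 5 gives $1\Leftrightarrow3$, and Lemma 3 gives $2\Leftrightarrow3$. ∎

**Remark 1.** The gains have a closed form. Let $L=\mathcal C+H^TPN\mathcal A$, so that $-L$ is the second block row of $E$. Then $LA=-\mathcal C$ and $LB=I$, which give

$$K_v=(L\mathcal B)^{-1},\qquad K_x=-K_v(\mathcal C+L\mathcal A).\tag{14}$$

These formulas also hold in the original state basis, where $M$ and $H$ are determined by $N=MN\mathcal A+H\mathcal C$. The resulting closed loop is asymptotically stable and has DC gain $-\mathcal CA^{-1}B=I$. Moreover, (13) is the inequality in the output strictly NI lemma of [15], with strictness level $2$.

**Remark 2.** Lemma 4 treats all output channels together, and this matters for mixed relative degrees. In the notation of [6], the proof of Lemma 13 there reduces controllability of the normal form to that of one of the pairs $(A_{00},A_{01})$ and $(A_{00},A_{00}A_{03}+A_{02})$. However, take $A_{00}=-I_2$, $\begin{bmatrix}A_{01}&A_{02}\end{bmatrix}=I_2$ and $A_{03}=0$, with one output of each relative degree. The normal form is then controllable although neither pair is. The proof above covers such plants as well.

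## IV. ILLUSTRATIVE EXAMPLE

We apply (14) to the nominal plant in [6, Section VI]:

$$\mathcal A=\begin{bmatrix}-1&0&1&1\\1&-1&0&1\\1&-1&1&0\\0&1&-1&1\end{bmatrix},\quad \mathcal B=\begin{bmatrix}0&0\\1&0\\1&0\\1&1\end{bmatrix},\quad \mathcal C=\begin{bmatrix}0&1&0&0\\0&0&1&0\end{bmatrix}.$$

This plant is minimal and has no zero at the origin. It has no relative degree vector until its output is transformed, but our design does not need that step. Choose

$$N=\begin{bmatrix}0&-1&1&0\\1&-1&1&0\end{bmatrix},\qquad\text{so that}\qquad N\mathcal A=\begin{bmatrix}0&0&1&-1\\-1&0&2&0\end{bmatrix}.$$

Solving $N=MN\mathcal A+H\mathcal C$ gives

$$M=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\qquad H=\begin{bmatrix}-1&1\\-1&3\end{bmatrix}.$$

The matrix $M$ is Lyapunov stable. Its zero eigenvalue corresponds to an output combination of relative degree two, and its eigenvalue $-1$ is the reciprocal of the plant's finite zero.

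In Lemma 4, we have $W_b=5$ and $P=\operatorname{diag}(1,1/5)$. Hence

$$L=\frac15\begin{bmatrix}1&5&-7&5\\-3&0&16&-5\end{bmatrix},$$

and (14) yields

$$u=\frac1{14}\begin{bmatrix}-16&9&-12&-3\\18&-39&38&-29\end{bmatrix}x+\frac1{14}\begin{bmatrix}5&5\\11&-3\end{bmatrix}v.$$

By the proof of Lemma 5, the closed loop is minimal, asymptotically stable and NI.

## V. CONCLUSION

We have given a short proof of the NI state feedback equivalence theorem of [6]. For a controllable square plant (2) with full rank input and output matrices and no zero at the origin, the relative degree and weakly minimum phase conditions together amount to the Lyapunov stability of $M$. Any NI certificate for a closed loop contains a Lyapunov matrix for $M$. Conversely, the Lyapunov matrix of Lemma 4 gives a minimal NI closed loop through the explicit gains (14).

## REFERENCES

[1] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, no. 4, pp. 1042–1046, 2008.

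[2] I. R. Petersen and A. Lanzon, "Feedback control of negative-imaginary systems," *IEEE Control Systems Magazine*, vol. 30, no. 5, pp. 54–72, 2010.

[3] A. Saberi, P. Kokotovic, and H. Sussmann, "Global stabilization of partially linear composite systems," *SIAM J. Control Optim.*, vol. 28, no. 6, pp. 1491–1503, 1990.

[4] C. I. Byrnes, A. Isidori, and J. C. Willems, "Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, no. 11, pp. 1228–1240, 1991.

[5] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Negative imaginary state feedback equivalence for systems of relative degree one and relative degree two," in *Proc. 60th IEEE Conf. Decision and Control*, 2021, pp. 3948–3953.

[6] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Necessary and sufficient conditions for state feedback equivalence to negative imaginary systems," arXiv:2109.11273, 2021. Journal version: *IEEE Trans. Autom. Control*, vol. 69, pp. 4657–4672, 2024.

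[7] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Negative imaginary state feedback equivalence for a class of nonlinear systems," arXiv:2206.03081, 2022.

[8] J. Xiong, I. R. Petersen, and A. Lanzon, "A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems," *IEEE Trans. Autom. Control*, vol. 55, no. 10, pp. 2342–2347, 2010.

[9] B. Kouvaritakis and A. G. J. MacFarlane, "Geometric approach to analysis and synthesis of system zeros. Part 1. Square systems," *Int. J. Control*, vol. 23, no. 2, pp. 149–166, 1976.

[10] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[11] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, no. 6, pp. 1115–1193, 1984.

[12] J. P. Hespanha, *Linear Systems Theory*. Princeton University Press, 2018.

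[13] D. S. Bernstein, *Matrix Mathematics: Theory, Facts, and Formulas*. Princeton University Press, 2009.

[14] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

[15] P. Bhowmick and A. Lanzon, "Output strictly negative imaginary systems and its connections to dissipativity theory," in *Proc. 58th IEEE Conf. Decision and Control*, 2019, pp. 6754–6759.
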